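# The Price of Switching Rewards in Reward-Agnostic Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a tabular Markov decision process with $S$ states, $A$ actions and horizon $H$, reward-agnostic exploration serves a polynomially long list of rewards with $\widetilde O(H^3SA/\varepsilon^2)$ episodes. We ask what happens when the user may move between the listed rewards *within* an episode, following a schedule that is disclosed after exploration. We show that each switch can cost almost as much as a new dataset. For every $\eta>0$, and with only polynomially many states, serving all ways of turning a single known reward on and off requires on the order of
$$\frac{H^{4-\eta}SA}{\varepsilon^2}\ \text{ episodes.}$$
With $m$ rewards and $L$ switches, the lower bound is $L^{1-\eta}H^3SA\log m/\varepsilon^2$. The hard instance treats the schedule as a codeword of a tensor code and verifies claims about it in logarithmic space. We match the bound, up to $L^\eta$ and logarithmic factors and for small $\varepsilon$, over the larger class of weighted schedules with quadratic variation at most $L$. As a consequence, the horizon exponent for $\alpha$-Hölder schedules is $\max\{3,4-2\alpha\}$, up to $\eta$.

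## 1 Introduction

Data collected in reinforcement learning (RL) often outlive the task for which they were gathered. This has prompted the study of exploration schemes that run before any reward is specified, and the two basic cases are now well understood. Serving all reward functions to accuracy $\varepsilon$ takes $\widetilde\Theta(H^3S^2A/\varepsilon^2)$ episodes (Jin et al., 2020; Ménard et al., 2021; Ridel and Cohen, 2026). Serving a fixed list of polynomially many rewards takes only $\widetilde\Theta(H^3SA/\varepsilon^2)$, as shown by Li, Yan, Chen and Fan (2024). The latter is also the cost of learning one known reward.

### 1.1 Rewards that change within an episode

The guarantee for a list assumes that the selected reward stays in force for the whole episode. Often the list is short, but the timing is unknown. A heating controller may face just two tariffs, without knowing during exploration which hours will be expensive. A user may care about one quantity, without having decided how to weight early steps against late ones. This leads to the following question.

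> *If the candidate rewards are fixed in advance, how much more exploration is needed when their timing is not?*

There are reasons to expect little extra cost. Each Bellman backup still involves one of $m$ rewards. Timing is also essentially free for policy evaluation: $O(H^2\log(mH)/\varepsilon^2)$ rollouts of a policy estimate the mean of each reward at each step to within $\varepsilon/H$, and every schedule is then handled by linearity.

On the other hand, there are up to $(mH)^{L+1}$ schedules with at most $L$ switches. Treating them as a list multiplies the sample size by about $L$, which can be as large as $H$. Existing results leave this entire factor undetermined.

| schedules | paper | upper bound | lower bound |
|---|---|---|---|
| no switches | Li et al. (2024); Chen and Zhang (2026) | $H^3SA\log m$ | $H^3SA\log m$ |
| $L$ switches | deduced from Chen and Zhang (2026) | $LH^3SA\log m$ | $H^3SA\log m$ |
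| $L$ switches, or quadratic variation $L$ | this paper | $LH^3SA\log m$ | $L^{1-\eta}H^3SA\log m$ |
| one reward, arbitrary weights over time | this paper | $H^4SA$ | $H^{4-\eta}SA$ |

**Table 1.** Number of episodes multiplied by $\varepsilon^2$, for $L\ge1$. Lower-order terms and logarithms other than $\log m$ are omitted. The lower bounds require enough states; see Theorem 1.

### 1.2 This paper

We determine the cost of timing up to an arbitrarily small power of $L$.

- *Switching is expensive.* Our main result is that the factor $L$ is necessary, up to $L^\eta$, once $S$ exceeds a polynomial in $L$. This holds even if the learner knows the $m$ rewards while exploring. A single reward that is toggled on and off raises the horizon exponent from 3 to nearly 4.

- *Gradual change is cheap.* If the rewards are blended with time-varying weights, the cost is governed by the quadratic variation of the weights. In particular, one dataset of size $\widetilde O(H^3SA/\varepsilon^2)$ serves a reward under all monotone discounting rules, for small $\varepsilon$. For Hölder schedules, the threshold between free and costly timing lies at exponent $1/2$.

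The main new ingredient is a deterministic MDP with polynomially many states in which $L$ switches of one reward independently control the values of $L^{1-\eta}$ states, each by a margin of order $HL^{-\eta}$.

### 1.3 Notation

We write $[n]=\{1,\dots,n\}$, and $\Delta(\mathcal X)$ for the distributions on $\mathcal X$. The norm $\|\cdot\|_{\mathsf{TV}}$ is half the $\ell_1$ norm, and $\mathsf{Var}_p(V)$ is the variance of $V$ under $p$. The symbol $\lesssim$ hides universal constants, while $\widetilde O$ also hides logarithms of $H,S,A,1/\varepsilon,1/\delta$ and $\log m$. Logarithms are natural unless a base is shown.

## 2 Problem formulation

**Basics of Markov decision processes.** We consider a Markov decision process (MDP) with state space $\mathcal S$, action space $\mathcal A$, horizon $H$ and a fixed initial state $s_1$. For a triple $\zeta=(h,s,a)$, the unknown law of the next state is $P_\zeta\in\Delta(\mathcal S)$. A reward $r$ assigns a number in $[0,1]$ to each triple.

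The value function of a policy $\pi$ is $V_h^\pi(s;r)$, and the optimal value function is $V_h^\star(s;r)$. Both vanish at step $H+1$. We write $V^\pi(r)$ and $V^\star(r)$ for their values at $(1,s_1)$. If $d^\pi(\zeta)$ is the probability that $\pi$ visits $\zeta$, then $V^\pi(r)=\sum_\zeta d^\pi(\zeta)r(\zeta)$.

**Schedules.** Fix $m\ge2$ *base rewards*, and collect their values at $\zeta$ in a vector $f(\zeta)\in[0,1]^m$. A *schedule* is a sequence $w=(w_1,\dots,w_H)$ in $\Delta([m])$. It induces the reward
$$r^w(h,s,a)=\langle w_h,f(h,s,a)\rangle .$$
A schedule is *pure* if every $w_h$ is a point mass. Its *quadratic variation* is
$$\mathsf{QV}(w)=\max_{h_0<h_1<\dots<h_k}\ \sum_{i=1}^k\|w_{h_i}-w_{h_{i-1}}\|_{\mathsf{TV}}^2 ,$$
where the maximum ranges over all increasing sequences in $[H]$. For a pure schedule, $\mathsf{QV}(w)$ is the number of switches. If $m=2$ and one base reward is zero, a schedule simply weights the other reward over time, and monotone weights have $\mathsf{QV}(w)\le1$.

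**Learning processes and goals.** The learner collects $K$ episodes adaptively. Let $\mathcal D$ denote these episodes together with its random seed. Given a schedule $w$, it returns a policy $\widehat\pi_w$ determined by $(\mathcal D,w)$. This policy may be randomized and history-dependent. The learner is *$(\varepsilon,\delta)$-correct* for a set $\mathcal W$ of schedules if, for every kernel $P$,
$$\mathbb P\Big(V^\star(r^w)-V^{\widehat\pi_w}(r^w)\le\varepsilon\ \text{ for all }w\in\mathcal W\Big)\ge1-\delta .$$
As in Li et al. (2024), one dataset must serve all candidates simultaneously. Their setting corresponds to constant pure schedules.

## 3 Algorithm and hard instances

This section describes the algorithm behind the upper bound and the MDPs behind the lower bound, and then explains the design of the latter.

### 3.1 A two-stage algorithm

Set $\iota=\log(8HSAK/\delta)$ and $\xi=4H^2S\iota$.

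**Stage 1: exploration.** Before episode $k$, let $N_k(\zeta)$ be the visit counts and $\widehat P^k$ the empirical kernel, with unvisited rows chosen arbitrarily. Let $\widehat d^{\,\pi}_k$ be the occupancy distribution of $\pi$ under $\widehat P^k$. Execute a deterministic policy attaining
$$U_k=\max_\pi\sum_\zeta\frac{\widehat d^{\,\pi}_k(\zeta)}{N_k(\zeta)+\xi}. \tag{1}$$
After $K$ episodes, keep the index $k$ with the smallest $U_k$. Denote the corresponding objects by $N$, $\widehat P$ and $\widehat d^{\,\pi}$.

**Stage 2: policy learning.** Given $w$, return a deterministic optimal policy for $r^w$ under $\widehat P$.

Both stages use only dynamic programming, and Stage 1 never sees the base rewards.

### 3.2 An MDP that verifies its schedule

The construction has integer parameters $q=2^b$, $2\le t\le q$ and $D\ge1$. Let $d=\lfloor\log_2m\rfloor$, and assume
$$4q^{D+1}\le H,\qquad S\ge4d\,t^Dq^{(t-1)D},\qquad H\ge4\log_2S,\qquad A\ge2. \tag{2}$$
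Fix a subset $T$ of the field $\mathbb F_q$ with $|T|=t$, and define
$$\mathcal I=[d]\times T^D,\qquad n=|\mathcal I|=d\,t^D,\qquad \tau=\Big\lfloor\frac H{4q^{D+1}}\Big\rfloor,\qquad \Gamma=\tau(q-t+1)^D. \tag{3}$$
We write an index as $i=(\ell,i_1,\dots,i_D)\in\mathcal I$ and call $\ell$ its *color*. For a sign $\sigma$, let $\bar\sigma\in\mathbb F_q$ be $1$ if $\sigma=+1$ and $0$ if $\sigma=-1$.

The episode has two halves. Since the kernel may depend on $h$, the halves can reuse the same elements of $\mathcal S$. Transitions that are not described below are self-loops.

**First half: pulling an arm.** Let $S'$ be the largest power of two not exceeding $S/4$. The agent starts in a waiting state, which it must leave at a step of its choice in $[\lfloor H/4\rfloor]$. It then descends a deterministic binary tree with $S'$ leaves and takes one action at the leaf.

We call a combination of departure step, leaf and action an *arm*. Every episode pulls exactly one arm. Since (2) gives $H,S\ge16$, the number $M=\lfloor H/4\rfloor S'A$ of arms satisfies
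$$\max\{32,\ HSA/64\}\le M\le HSA/16. \tag{4}$$

Each arm $v$ has an unknown vector $\theta_v\in\{\pm1\}^{\mathcal I}$. Pulling it leads to the *outcome state* $(i,\sigma)\in\mathcal I\times\{\pm1\}$ with probability
$$\frac{1+\lambda\sigma\theta_{v,i}}{2n}, \tag{5}$$
where $\lambda\in(0,1/2]$ is chosen later. These are the only unknown transitions. The outcome state is reached by step $H/4+\log_2S\le H/2$, and the agent stays there through step $\lfloor H/2\rfloor$. This half uses $2S'+2n\le S$ states.

**Second half: defending a claim.** The state now consists of the outcome $(i,\sigma)$, of $D$ registers with $(t-1)b$ bits each, and of a binary flag. There are $4nq^{(t-1)D}\le S$ such states. Starting with registers and flag equal to zero, the MDP runs $\mathsf{Check}(1,\bar\sigma)$, defined as follows.

> **$\mathsf{Check}(j,y)$, for $j\le D$.**
> 1. The agent overwrites register $j$, choosing one bit per step through its action. The register then lists $t-1$ elements of $\mathbb F_q$.
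> 2. Let $p_j$ be the polynomial of degree less than $t$ that equals $y$ at $i_j$ and takes the listed values on $T\setminus\{i_j\}$.
> 3. For each $z_j\in\mathbb F_q$ in a fixed order, run $\mathsf{Check}(j+1,p_j(z_j))$.
>
> **$\mathsf{Check}(D+1,y)$.** Let $z=(z_1,\dots,z_D)$. For each $u\in\mathbb F_q$ in a fixed order, spend $\tau$ steps with the flag equal to $\mathbb 1\{u=y\}$. These steps form the *slot* $(z,u)$.

The control flow does not depend on the actions. Hence $j$, $z$ and $u$ are functions of the step $h$ and need not be stored. The current polynomials and arguments are determined by $h$ and the state, so the program defines a deterministic transition kernel.

Writing takes $(t-1)b(q^D-1)/(q-1)\le q^{D+1}$ steps in total, and the slots take $\tau q^{D+1}$ steps. The program therefore lasts at most $2\tau q^{D+1}\le H/2$ steps.

**Rewards and schedules.** For each $B\subseteq[d]$, let the base reward $f^B$ be the indicator of the states whose flag is 1 and whose color lies in $B$. These $2^d\le m$ rewards do not depend on the step or the action. We repeat one of them if necessary to obtain $m$. Note that $f^\emptyset=0$.

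Given $x\in\{\pm1\}^{\mathcal I}$ and a color $\ell$, let $F_\ell$ be the polynomial over $\mathbb F_q$ in $D$ variables, of degree less than $t$ in each, such that
$$F_\ell(i_1,\dots,i_D)=\bar x_{(\ell,i_1,\dots,i_D)}\qquad\text{on }T^D .$$
The pure schedule $w^x$ selects $f^B$ with $B=\{\ell:F_\ell(z)=u\}$ during slot $(z,u)$, and selects $f^\emptyset$ at all other steps. It has at most $2q^{D+1}$ switches.

### 3.3 Intuition

Suppose the schedule can independently raise or lower the values of $n$ states by a margin $\Gamma$. The learner must then estimate $n$ coordinates of each of about $HSA$ arms, which takes about $HSA\cdot n\Gamma^2/\varepsilon^2$ episodes. For one toggled reward, our aim is to make $n\Gamma^2$ close to $LH^2$.

Giving each state its own time window yields $\Gamma\le H/n$, which gains nothing. In fact, no second half without decisions can help. In such a half, each value difference is a linear form $\langle g_i,w\rangle$ in the on–off pattern $w\in\{0,1\}^H$, with $\|g_i\|_\infty\le1$. Averaging over random signs $x$ gives
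$$n\Gamma\le\mathbb E\max_w\sum_ix_i\langle g_i,w\rangle\le H\sqrt n ,$$
so that $n\Gamma^2\le H^2$.

Decisions make the values nonlinear. If the schedule is a codeword encoding $x$, the agent can be asked to announce a codeword consistent with the claim "$x_i=\sigma$", and be paid for agreement with the schedule. A false claim then forfeits the distance of the code. However, remembering the announced codeword takes exponentially many states.

A tensor code lets the agent announce the codeword one line at a time, with only $D$ lines stored at any moment. When $t=q/2$, each level multiplies the length by $q$ and loses only a constant factor in rate and distance. For a large constant $q$, the total loss is a small power of $L$, while the memory remains $O(\log L)$ bits.

## 4 Main results

We begin with the lower bound.

**Theorem 1 (Lower bound).** *Fix $\eta\in(0,1)$. Let $t=2^{\lceil3/\eta\rceil-1}$ and $C_\eta=c_0t^4$, where $c_0$ is a large enough universal constant. Suppose that $m,A\ge2$ and*
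$$C_\eta\le L\le H,\qquad S\ge L^{t}\log_2m,\qquad \min\{H,\ L^{1-\eta}\log m\}\ge C_\eta\log(HSA),\qquad 0<\varepsilon\le\frac{H}{C_\eta L^{\eta}}.$$
*Then there are $m$ base rewards, each the indicator of a set of states, with the following property. Every learner that is $(\varepsilon,1/2)$-correct for the pure schedules with at most $L$ switches must use*
$$K\ge\frac1{C_\eta}\cdot\frac{L^{1-\eta}H^3SA\log m}{\varepsilon^2}$$
*episodes, even if it knows the base rewards in advance.*

The proof is given in Section 6. The condition on $L^{1-\eta}\log m$ only excludes cases in which the bound is within a logarithmic factor of the classical one for a single reward.

Take $m=2$ and $L=H$, with $S\ge H^t$ and $A$ polynomial in $H$. For all large $H$ and all $\varepsilon\le1$, Theorem 1 gives
$$\text{(one reward, toggled on and off)}\qquad K\ge\frac{H^{4-\eta}SA}{C_\eta\,\varepsilon^2}. \tag{6}$$
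By relabeling states, the reward can be the indicator of any set $G$ with $\min\{|G|,|\mathcal S\setminus G|\}\ge H^t$. The exponent exceeds 3 for much smaller state spaces as well: $S=\lceil H^{4/3}\rceil$ already forces $H^{3.2}$ (Remark 1).

The next result shows that Theorem 1 is tight up to $L^\eta$ and logarithmic factors, even for a much larger class of schedules.

**Theorem 2 (Upper bound).** *Consider any $m\ge2$ base rewards, $L\ge0$, $\varepsilon\in(0,H]$ and $\delta\in(0,1)$. The algorithm of Section 3.1 is $(\varepsilon,\delta)$-correct for $\{w:\mathsf{QV}(w)\le L\}$, provided that*
$$K\ge c_K\left(\frac{(L+1)H^3SA\,\iota^6\log m}{\varepsilon^2}+\frac{H^4S^2A\,\iota^2}{\varepsilon}\right)$$
*for a large enough universal constant $c_K$.*

The proof is given in Section 7. The first term dominates when $\varepsilon\le(L+1)/(HS)$. For pure schedules and known base rewards, the finite-list algorithm of Chen and Zhang (2026) attains the first term, up to logarithms, for every $\varepsilon$.

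Taking $L=1$ covers all monotone weightings of one reward at once, including geometric discounts, hyperbolic discounts and deadlines. A finite-list bound applied to a discretization of these weights would give only $\widetilde O(H^4SA/\varepsilon^2)$.

Together, the theorems locate the regularity at which timing stops being free. Call $w$ *$\alpha$-Hölder* if $\|w_h-w_{h'}\|_{\mathsf{TV}}\le(|h-h'|/H)^\alpha$ for all $h\neq h'$.

**Corollary 1.** *Let $m=2$, $\alpha\in[0,1]$ and $\varepsilon\le1/(HS)$. Then $\widetilde O(H^{\max\{3,4-2\alpha\}}SA/\varepsilon^2)$ episodes suffice for all $\alpha$-Hölder schedules. In the setting of (6), at least $H^{4-2\alpha-\eta}SA/(C_\eta\varepsilon^2)$ episodes are necessary.*

*Proof.* Positive integers $\ell_i$ with sum at most $H$ satisfy $\sum_i(\ell_i/H)^{2\alpha}\le\max\{1,H^{1-2\alpha}\}$. This bounds $\mathsf{QV}(w)$, so Theorem 2 applies.

For the lower bound, give $w^x$ weight $H^{-\alpha}$ and put the remaining weight on the zero reward. The resulting schedule is $\alpha$-Hölder, and its reward is $H^{-\alpha}r^{w^x}$. Now apply (6) with accuracy $\varepsilon H^\alpha\le1$. ∎

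For $\alpha\ge1/2$, the exponent 3 is already necessary for constant schedules (Domingues et al., 2021).

## 5 Prior art

**Reward-free and reward-agnostic exploration.** Jin et al. (2020) formulated reward-free exploration, and Zhang, Ma and Singla (2020) studied finite collections of tasks. Li et al. (2024) obtained the optimal rate for polynomial lists. Ridel and Cohen (2026) reduced its lower-order term to $\widetilde O(H^4S^2A/\varepsilon)$ and proved the tight reward-free lower bound.

For a known list of $m$ rewards, Chen and Zhang (2026) removed the lower-order term. They also gave a lower bound of order $H^3SA\min\{S,\log m\}/\varepsilon^2$, up to logarithms. That bound concerns a worst-case list, so it cannot be applied to the particular list generated by switching between two rewards.

The first half of our instance combines the waiting state and tree of Domingues et al. (2021) with near-uniform outcome distributions like those of Jin et al. (2020). The objective (1) is a form of the reward-independent quantity of Li et al. (2024), optimized online with reciprocal counts as in Ménard et al. (2021) and Ridel and Cohen (2026).

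**Multi-objective RL.** Wu, Braverman and Yang (2021) studied preferences that are unknown during exploration but constant within an episode. The closest work to Theorem 2 is Wang (2026), which shows that all constant convex combinations of $m$ rewards cost only a factor $\log m$ in discounted MDPs with a generative model. Chaining optimal value functions and bounding the total variance of their increments appears there. Section 7 carries that method over to online exploration and time-varying weights.

**Codes and small-space verification.** Passing a false claim about a polynomial to its restrictions is the idea behind the sum-check protocol of Lund, Fortnow, Karloff and Nisan (1992), which Meir (2013) recast in terms of tensor codes. That protocol follows one random branch. Our MDP visits every branch, because a single step can lose at most one unit of reward. Codes that can be decoded in one pass with little memory were studied by Gupta and Zhang (2023) and by Gupta, Guruswami and Singhal (2024). Their decoders use randomness hidden from the adversary, whereas our agent observes the entire state.

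## 6 Analysis for the lower bound (proof of Theorem 1)

We first state the bound in terms of the parameters of Section 3.2.

**Theorem 3.** *Assume (2), $n\ge32\log(HSA)$ and $0<\varepsilon\le\Gamma/18$. Every learner that is $(\varepsilon,1/2)$-correct for $\{w^x:x\in\{\pm1\}^{\mathcal I}\}$ uses*
$$K\ge10^{-7}\,\frac{HSA\cdot n\Gamma^2}{\varepsilon^2}$$
*episodes.*

To deduce Theorem 1, take $b=\lceil3/\eta\rceil$ and $q=2^b=2t$. Let $D$ be the largest integer with $4q^{D+1}\le L$. Then $D\ge1$, every $w^x$ has at most $L$ switches, and
$$q^D>\frac L{4q^2},\qquad 8^D=(q^D)^{3/b}\le L^\eta .$$
We have $4d\,t^Dq^{(t-1)D}\le4d\,q^{tD}\le dL^t\le S$, so (2) holds. Using $d\ge\frac12\log m$ and $\tau\ge H/(8q^{D+1})$, we obtain
$$n\ge\frac{2^{-D}L\log m}{8q^2},\qquad \Gamma\ge\frac{2^{-D}H}{8q},\qquad n\Gamma^2\ge\frac{L^{1-\eta}H^2\log m}{512\,q^4}.$$
For $c_0$ large enough, the first two inequalities verify the remaining hypotheses of Theorem 3. The third gives the claimed bound.

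**Remark 1.** Take instead $q=8$, $t=2$ and $m=2$, and let $D$ be maximal with $4\cdot8^{D+1}\le H$. The construction needs $4\cdot16^D\le H^{4/3}$ states, and $n\Gamma^2\gtrsim H^2(49/32)^D\gtrsim H^{2.2}$. For $S=\lceil H^{4/3}\rceil$, $A$ polynomial in $H$, large $H$ and $\varepsilon\le1$, Theorem 3 therefore gives $K\gtrsim H^{3.2}SA/\varepsilon^2$.

The rest of this section proves Theorem 3.

### 6.1 Preliminary facts

The following lemma says that the second half of the MDP decodes every bit of $x$ with margin $\Gamma$. It is proved in Section 6.3.

**Lemma 1.** *Under the schedule $w^x$, the optimal value of the outcome state $(i,\sigma)$ equals*
$$\tau q^D-\Gamma\cdot\mathbb 1\{\sigma\ne x_i\}.$$

Averaging over (5), the best return achievable after pulling arm $v$ is
$$\tau q^D-\frac\Gamma2+\frac{\lambda\Gamma}{2n}\langle\theta_v,x\rangle .$$
The dynamics before the pull are known and deterministic. A policy $\pi$ therefore induces a distribution $\rho^\pi$ over arms that does not depend on $\theta$. For every arm $v^\star$, it follows that
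$$V^\star(r^{w^x})-V^\pi(r^{w^x})\ge\frac{\lambda\Gamma}{2n}\sum_{v\ne v^\star}\rho^\pi(v)\,\langle\theta_{v^\star}-\theta_v,x\rangle. \tag{7}$$

### 6.2 Main steps

Set $\lambda=9\varepsilon/\Gamma\le1/2$, and draw all signs $\theta_{v,i}$ independently and uniformly. Suppose that
$$\lambda^2K\le Mn/1024. \tag{8}$$
We construct a schedule that favors one arm, while the schedule and the data together reveal nothing about which arm it is.

**Step 1: bounding what the data reveal.** Each episode multiplies the likelihood by a factor $1+\lambda\sigma\theta_{v,i}$ that involves a single sign. Hence the signs remain independent given $\mathcal D$. Write $\mu_{v,i}=\mathbb E[\theta_{v,i}\mid\mathcal D]$.

Consider an episode that pulls arm $v$ and produces index $i$. If the current posterior mean of $\theta_{v,i}$ is $\mu$, then the sign $\sigma$ appears with probability $(1+\lambda\sigma\mu)/2$, and the mean becomes $\mu'=(\mu+\lambda\sigma)/(1+\lambda\sigma\mu)$. This is a martingale step with conditional second moment
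$$\mathbb E(\mu'-\mu)^2=\frac{\lambda^2(1-\mu^2)^2}{1-\lambda^2\mu^2}\le\lambda^2 .$$
No other mean changes in that episode. Thus $\mathbb E\sum_{v,i}\mu_{v,i}^2\le\lambda^2K$. By Cauchy–Schwarz and (8),
$$\frac1M\,\mathbb E\sum_{v,i}|\mu_{v,i}|\le n\sqrt{\frac{\lambda^2K}{Mn}}\le\frac n{32}. \tag{9}$$

**Step 2: choosing the schedule.** Draw an arm $v^\star$ uniformly, independently of $(\theta,\mathcal D)$. Start from $x=\theta_{v^\star}$. Independently for each $i$ with $\theta_{v^\star,i}\,\mu_{v^\star,i}>0$, flip $x_i$ with probability $|\mu_{v^\star,i}|/(1+|\mu_{v^\star,i}|)$.

Condition on $(\mathcal D,v^\star)$. The more likely value of $\theta_{v^\star,i}$ has probability $(1+|\mu_{v^\star,i}|)/2$. So coordinate $i$ is flipped with overall probability $|\mu_{v^\star,i}|/2$, and $x_i$ is exactly uniform. Since the posterior is a product measure, the coordinates of $x$ are independent of each other and of $(\theta_v)_{v\ne v^\star}$. Consequently,
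$$x\text{ is uniform on }\{\pm1\}^{\mathcal I}\text{ and independent of }\big(\mathcal D,\,v^\star,\,(\theta_v)_{v\ne v^\star}\big). \tag{10}$$

**Step 3: showing that the learner misses the favored arm.** Let $\rho$ be the distribution over arms induced by $\widehat\pi_{w^x}$. We bound three probabilities.

- By (9), the nonnegative variable $n-\langle\theta_{v^\star},x\rangle$ has mean at most $n/32$. Hence $\langle\theta_{v^\star},x\rangle\ge3n/4$ except with probability $1/8$.

- By (10) and Hoeffding's inequality, $\langle\theta_v,x\rangle\le n/4$ for all $v\ne v^\star$, except with probability $Me^{-n/32}$. By (4) and the assumption on $n$, this is at most $1/16$.

- The distribution $\rho$ is a function of $(\mathcal D,x)$, and this pair is independent of $v^\star$ by (10) and the choice of $v^\star$. Hence $\mathbb E\rho(v^\star)=1/M$, and $\rho(v^\star)\le1/2$ except with probability $2/M\le1/16$.

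**Step 4: putting everything together.** With probability at least $3/4$, all three events hold. On their intersection, (7) gives
$$V^\star(r^{w^x})-V^{\widehat\pi_{w^x}}(r^{w^x})\ge\frac{\lambda\Gamma}{2n}\cdot\frac12\cdot\frac n2=\frac98\,\varepsilon .$$
By averaging, there is a fixed $\theta$ under which the learner fails on some schedule with probability at least $3/4$. A correct learner must therefore violate (8). Together with (4), this yields
$$K>\frac{Mn\Gamma^2}{1024\cdot81\,\varepsilon^2}\ge10^{-7}\,\frac{HSA\cdot n\Gamma^2}{\varepsilon^2},$$
which proves Theorem 3. ∎

### 6.3 Proof of Lemma 1

Fix the outcome $(i,\sigma)$ with $i=(\ell,i_1,\dots,i_D)$, and write $F=F_\ell$. Each step of slot $(z,u)$ pays $\mathbb 1\{u=y\}\,\mathbb 1\{F(z)=u\}$. The call $\mathsf{Check}(D+1,y)$ at $z$ therefore pays $\tau$ if $y=F(z)$, and nothing otherwise. There are $q^D$ such calls, and no other step pays anything.

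**Step 1: a false claim loses at least $\Gamma$.** Fix any sequence of actions. Consider a call $\mathsf{Check}(j,y)$ made with loop values $z_1,\dots,z_{j-1}$. We say that it is *false* if
$$y\ne F(z_1,\dots,z_{j-1},i_j,\dots,i_D).$$
The initial call is false exactly when $\sigma\ne x_i$.

If a call with $j\le D$ is false, then the two polynomials
$$p_j(\cdot)\qquad\text{and}\qquad F(z_1,\dots,z_{j-1},\,\cdot\,,i_{j+1},\dots,i_D)$$
differ at $i_j$. Both have degree less than $t$, so they differ at $q-t+1$ or more points $z_j$. Each such point produces a false call at level $j+1$.

By induction, a false initial call leads to at least $(q-t+1)^D$ false calls at level $D+1$. These pay nothing, so the return is at most $\tau q^D-\Gamma$.

**Step 2: the stated values are attained.** Let $F'$ be any polynomial of degree less than $t$ in each variable with $F'(i_1,\dots,i_D)=\bar\sigma$. The agent can always choose
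$$p_j(\cdot)=F'(z_1,\dots,z_{j-1},\,\cdot\,,i_{j+1},\dots,i_D),$$
since the constraint $p_j(i_j)=y$ then holds by induction on $j$. This earns $\tau\cdot|\{z:F'(z)=F(z)\}|$.

If $\sigma=x_i$, the choice $F'=F$ earns the maximum $\tau q^D$. Otherwise, take
$$F'(z)=F(z)+(\bar\sigma-\bar x_i)\prod_{j=1}^D\ \prod_{u\in T\setminus\{i_j\}}\frac{z_j-u}{i_j-u}.$$
The product is nonzero at exactly $(q-t+1)^D$ points, so the return is $\tau q^D-\Gamma$. ∎

## 7 Analysis for the upper bound (proof of Theorem 2)

For $\zeta=(h,s,a)$ and a sequence $V=(V_h)$, we abbreviate $V(\zeta)=V_h(s)$. In $P_\zeta V$ and $\mathsf{Var}_{P_\zeta}(V)$, the function meant is $V_{h+1}$. Values under $\widehat P$ carry a hat.

We may imagine that each triple has $K$ independent next states drawn in advance, which are revealed in order. A concentration bound that holds for every prefix of these samples then applies to the adaptively collected data.

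### 7.1 Preliminary facts

The first lemma summarizes Stage 1. It is proved in Appendix A.

**Lemma 2.** *Let $\beta=22HSA\iota/K$. With probability at least $1-\delta/2$, every deterministic Markov policy $\pi$ satisfies*
$$\sum_\zeta\frac{\widehat d^{\,\pi}(\zeta)}{N(\zeta)+\xi}\le\beta. \tag{11}$$
*On the same event, every function $g\ge0$ on triples with $\max_{h,s}V_h^\pi(s;g)\le H$ satisfies*
$$V^\pi(g)\le e\,\big(\widehat V^\pi(g)+2H\xi\beta\big). \tag{12}$$

The second lemma turns quadratic variation into a covering bound. It is proved in Appendix B.

**Lemma 3.** *For every integer $j\ge1$, there is a set $\mathcal N_j$ of rewards with*
$$\log|\mathcal N_j|\lesssim4^jj^2(L+1)\log(4HSA)\log m$$
*such that every $r^w$ with $\mathsf{QV}(w)\le L$ is within $2^{-j}$ of $\mathcal N_j$ in supremum norm.*

### 7.2 Main steps

Set $\mathcal N_0=\{0\}$ and
$$\varepsilon_0=\frac\varepsilon{27},\qquad J=\Big\lceil\log_2\frac H{\varepsilon_0}\Big\rceil,\qquad u_j=2^{-j}H,\qquad \Lambda=(L+1)\iota^3\log m .$$
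Then $u_J\le\varepsilon_0$ and $\sum_{j\le J}1/u_j\le4/\varepsilon_0$. Since $K\ge H/\varepsilon$, we also have $J\lesssim\iota$.

**Step 1: concentration along a chain.** We use the empirical Bernstein inequality (Maurer and Pontil, 2009, Theorem 4). It implies that, for $k\ge2$ i.i.d. variables in $[-B,B]$ with empirical variance $\widehat\sigma^2$, the error of the empirical mean is at most a constant times
$$\sqrt{\widehat\sigma^2\log(4/\delta')/k}+B\log(4/\delta')/k$$
with probability $1-\delta'$.

Apply it to the data-independent functions $W=V^\star(\cdot\,;r')-V^\star(\cdot\,;r'')$ with $(r',r'')\in\mathcal N_j\times\mathcal N_{j-1}$. Take a union bound over $j\le J$, these pairs, all triples and all sample sizes. By Lemma 3, with probability at least $1-\delta/2$,
$$|(\widehat P_\zeta-P_\zeta)W|\lesssim\sqrt{\frac{4^j\Lambda\,\mathsf{Var}_{\widehat P_\zeta}(W)}{N(\zeta)}}+\frac{4^j\Lambda\|W\|_\infty}{N(\zeta)}\qquad\text{whenever }N(\zeta)\ge2. \tag{13}$$
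From now on, we work on this event and that of Lemma 2.

Fix $r=r^w$ with $\mathsf{QV}(w)\le L$. For $0\le j\le J$, choose $r^{(j)}\in\mathcal N_j$ within $2^{-j}$ of $r$, and let $V^{(j)}$ be its optimal value function under $P$. Define the increments and action gaps
$$W^{(j)}=V^{(j)}-V^{(j-1)},\qquad g^{(j)}(\zeta)=V^{(j)}(\zeta)-r^{(j)}(\zeta)-P_\zeta V^{(j)}\ge0 .$$
Note that $V^{(0)}=0$ and $\|W^{(j)}\|_\infty\le3u_j$. For a deterministic Markov policy $\pi$, put
$$G_j=\widehat V^\pi(g^{(j)}),\qquad E_j=\sum_\zeta\widehat d^{\,\pi}(\zeta)\,\big|(\widehat P_\zeta-P_\zeta)W^{(j)}\big|,\qquad E=\sum_{j=1}^JE_j .$$

**Step 2: bounding the total variance of each increment.** Telescoping along a trajectory of $\widehat P$ gives
$$V^\star(r^{(j)})=\sum_\zeta\widehat d^{\,\pi}(\zeta)\big[V^{(j)}(\zeta)-\widehat P_\zeta V^{(j)}\big].$$
Since $V^{(j)}$ is the sum of the first $j$ increments, this implies
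$$\big|V^\star(r^{(j)})-\widehat V^\pi(r^{(j)})-G_j\big|\le E. \tag{14}$$
Comparing (14) at levels $j$ and $J$, and using $H\|r^{(j)}-r^{(J)}\|_\infty\le2u_j$, we get
$$G_j\le G_J+2E+4u_j. \tag{15}$$

Write $W=W^{(j)}$. Its Bellman residual under $\widehat P$ is
$$W(\zeta)-\widehat P_\zeta W=(r^{(j)}-r^{(j-1)})(\zeta)+g^{(j)}(\zeta)-g^{(j-1)}(\zeta)+(P_\zeta-\widehat P_\zeta)W .$$
Telescoping the second moments and applying (15) therefore yields
$$\begin{aligned}\sum_\zeta\widehat d^{\,\pi}(\zeta)\,\mathsf{Var}_{\widehat P_\zeta}(W)&\le\sum_\zeta\widehat d^{\,\pi}(\zeta)\big[W(\zeta)^2-(\widehat P_\zeta W)^2\big]\\&\le6u_j\,(3u_j+G_j+G_{j-1}+E_j)\ \lesssim\ u_j(u_j+G_J+E).\end{aligned} \tag{16}$$

**Step 3: controlling the error $E$.** By (11), the triples with $N(\zeta)<\xi$ have total $\widehat d^{\,\pi}$-mass at most $2\xi\beta$. On the remaining triples, $\sum_\zeta\widehat d^{\,\pi}(\zeta)/N(\zeta)\le2\beta$.

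On the first group, bound each error by $6u_j$. On the second, combine (13), (16) and Cauchy–Schwarz. With $\kappa=H\sqrt{\Lambda\beta}$ and $4^j=H^2/u_j^2$, this gives
$$E_j\lesssim\kappa\sqrt{1+\frac{G_J+E}{u_j}}+\frac{\kappa^2}{u_j}+u_j\xi\beta .$$
Summing over $j$ and using $\sqrt{1+x}\le1+x$, we obtain
$$E\lesssim J\kappa+\frac{\kappa}{\varepsilon_0}(G_J+E)+\frac{\kappa^2}{\varepsilon_0}+H\xi\beta .$$
The assumption on $K$ ensures that $J\kappa\lesssim\varepsilon_0/\sqrt{c_K}$ and $H\xi\beta\lesssim\varepsilon_0/c_K$. For $c_K$ large enough, every deterministic Markov policy thus satisfies
$$E\le\tfrac12G_J+\varepsilon_0, \tag{17}$$
and moreover $2H\xi\beta\le\varepsilon_0$.

**Step 4: putting everything together.** First let $\pi$ be a greedy optimal policy for $r^{(J)}$ under $P$. Then $G_J=0$, so (14) and (17) give $\widehat V^\pi(r^{(J)})\ge V^\star(r^{(J)})-\varepsilon_0$.

The returned policy $\widehat\pi_w$ is $2\varepsilon_0$-optimal for $r^{(J)}$ under $\widehat P$. Hence $\widehat V^{\widehat\pi_w}(r^{(J)})\ge V^\star(r^{(J)})-3\varepsilon_0$. Applying (14) and (17) to $\widehat\pi_w$ now gives $G_J\le4\varepsilon_0+G_J/2$, that is, $G_J\le8\varepsilon_0$.

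Finally, $V_h^{\widehat\pi_w}(s;g^{(J)})=V_h^\star(s;r^{(J)})-V_h^{\widehat\pi_w}(s;r^{(J)})\le H$, so (12) applies. We conclude that
$$V^\star(r)-V^{\widehat\pi_w}(r)\le2\varepsilon_0+V^{\widehat\pi_w}(g^{(J)})\le2\varepsilon_0+9e\,\varepsilon_0\le\varepsilon .$$
The events used do not depend on $w$, which completes the proof. ∎

## 8 Discussion

A short list of rewards is as cheap to explore for as a single reward, provided that their timing is fixed or changes gradually. Once the timing is unrestricted, even one reward raises the horizon exponent to nearly 4. The extra cost is specific to optimization, since it does not arise in policy evaluation. It also shows that no bound of the form $\widetilde O(H^3SA/\varepsilon^2)$ can follow from limiting the number of possible rewards at each step.

Our bounds leave a gap of $L^\eta$, and the degree of the polynomial required of $S$ grows exponentially in $1/\eta$. For $S=H^t$ and large constant $t$, they place the horizon exponent between $4-O(1/\log t)$ and $4$. We do not know whether it is strictly below 4 for every fixed $t$. We have also made no attempt to optimize the logarithmic factors or the lower-order term in Theorem 2.

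## Appendix A. Proof of Lemma 2

**Comparing the two kernels.** By the method of types (Cover and Thomas, 2006, Theorem 11.2.1), the empirical law $\widehat p$ of $n$ samples from $p\in\Delta(\mathcal S)$ satisfies
$$\mathbb P\big(\mathsf{KL}(\widehat p\,\|\,p)>x\big)\le(n+1)^Se^{-nx}.$$
Also, $\|\sqrt{\widehat p}-\sqrt p\|_2^2\le\mathsf{KL}(\widehat p\,\|\,p)$. A union bound shows that, with probability at least $1-\delta/8$,
$$\Big\|\sqrt{\widehat P^k_\zeta}-\sqrt{P_\zeta}\Big\|_2^2\le\frac{2S\iota}{N_k(\zeta)}\qquad\text{for all }k\text{ and all visited }\zeta .$$

Let $(Q,Q')$ denote $P$ and $\widehat P^k$ in either order. For $V\in[0,B]^{\mathcal S}$, the triangle inequality gives
$$\sqrt{Q_\zeta V}\le\sqrt{Q'_\zeta V}+\sqrt B\,\Big\|\sqrt{Q_\zeta}-\sqrt{Q'_\zeta}\Big\|_2 .$$
Squaring, and using also $Q_\zeta V\le B$, we obtain
$$Q_\zeta V\le\Big(1+\frac1H\Big)Q'_\zeta V+B\,b_k(\zeta),\qquad b_k(\zeta)=\min\Big\{1,\frac{\xi}{HN_k(\zeta)}\Big\},$$
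with $b_k(\zeta)=1$ when $N_k(\zeta)=0$.

Suppose that $g\ge0$ and that its value function under $(Q,\pi)$ is at most $B$. Unrolling the Bellman equation and using $(1+1/H)^H\le e$ gives
$$V^\pi_Q(g)\le e\,V^\pi_{Q'}(g+Bb_k), \tag{18}$$
where the subscript indicates the kernel.

**Proof of (11).** Apply (18) to the policy of episode $k$, with $Q=\widehat P^k$, $g=1/(N_k+\xi)$ and $B=H/\xi$. Both $g$ and $Bb_k$ are at most $1/\max\{N_k,1\}$.

Let $X_k\in[0,H]$ be the sum of $1/\max\{N_k(\zeta),1\}$ over the triples visited in episode $k$. Let $\bar X_k$ be its conditional mean given the past. We have shown that $U_k\le2e\bar X_k$. Summing harmonic series gives
$$\sum_kX_k\le HSA(2+\log K)\le HSA\iota .$$

Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\big(\sum_{k'\le k}(\bar X_{k'}/2-X_{k'})/H\big)$ is a supermartingale. With probability at least $1-\delta/8$, we therefore have
$$\sum_k\bar X_k\le2\sum_kX_k+2H\iota\le4HSA\iota .$$
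Thus $\min_kU_k\le8eHSA\iota/K\le\beta$, which is (11).

**Proof of (12).** Apply (18) at the retained index $k$, with $Q=P$ and $B=H$. Since $b_k\le2\xi/(N+\xi)$, inequality (11) gives $\widehat V^\pi(b_k)\le2\xi\beta$, and (12) follows. ∎

## Appendix B. Proof of Lemma 3

Let $I=j+1$. For each $0\le i\le I$, partition $[H]$ greedily into intervals. Open a new interval whenever $w_h$ is more than $2^{-i}$ away, in total variation, from the value at the start of the current interval. Since $\mathsf{QV}(w)\le L$, there are at most $1+4^iL$ intervals.

Let $w^{(i)}$ be the schedule that keeps the starting value throughout each interval, and set $w^{(-1)}=0$. Then $\|r^w-r^{w^{(I)}}\|_\infty\le2^{-I}$. The difference $w^{(i)}-w^{(i-1)}$ has at most $2\cdot4^i(L+1)$ constant pieces, and its value on each piece has $\ell_1$ norm at most $6\cdot2^{-i}$.

We now use Maurey's sampling argument (Pisier, 1981). The value on a piece is the mean of a random vector that equals $\pm6\cdot2^{-i}$ times a standard basis vector of $\mathbb R^m$. Replace this value by the average of $R_i=4^{I-i}R$ independent copies, where
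$$R=\lceil72(I+1)\log(4HSA)\rceil .$$
Do this independently for all pieces and levels, sum over the levels, and take inner products with $f(\zeta)$.

At each triple, the deviation from $r^{w^{(I)}}$ is a sum of independent centered variables. Their squared ranges add up to at most
$$\sum_{i=0}^I\frac{(12\cdot2^{-i})^2}{R_i}=\frac{144(I+1)4^{-I}}{R}.$$
By Hoeffding's inequality, the deviation exceeds $2^{-I}$ with probability at most $2e^{-R/(72(I+1))}\le1/(2HSA)$. Some realization is therefore within $2\cdot2^{-I}=2^{-j}$ of $r^w$ at every triple. Clipping it to $[0,1]$ preserves this bound.

Let $\mathcal N_j$ consist of all rewards obtainable in this way. Each is specified by the starting points of its pieces and by the sampled vectors. Hence
$$\log|\mathcal N_j|\le\sum_{i=0}^I2\cdot4^i(L+1)\big(\log H+R_i\log(2m)\big)\lesssim4^jj^2(L+1)\log(4HSA)\log m ,$$
as claimed. ∎
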